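# Representative Subset Selection From Sliding Windows: When Is the Ratio 1/2 Attainable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting $k$ representative elements from a data stream is commonly modeled as monotone submodular maximization. If elements never expire, the optimal single-pass ratio is $1/2$. If only the last $W$ elements may be selected, the best known ratio with small memory has been $1/3-\epsilon$ since 2017, and $1/2-\epsilon$ is known only with about $\sqrt W$ stored elements. We show that the objective determines whether this gap can be closed.

For coverage functions given by a value oracle, we obtain the optimal ratio $1/2-\epsilon$ with memory independent of $W$. For general monotone submodular functions this is impossible: even the ratio $0.4999$ requires $\Omega(\sqrt W)$ stored elements for fixed large $k$, which is tight. We nevertheless raise the general ratio to $1-1/\sqrt3-\epsilon\approx0.4226$. Both algorithms are deterministic, make $O_\epsilon(\log k)$ queries per arrival, and store $O_\epsilon(k\log(k\Phi))$ elements, where $\Phi$ is the spread of the singleton values. They also improve the known ratios under a knapsack constraint with arbitrary costs.

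**CCS Concepts:** Theory of computation → Streaming models; Approximation algorithms analysis.

**Keywords:** sliding windows, submodular maximization, coverage functions, memory lower bounds

## 1 Introduction

Data summarization, recommendation and social marketing all require a small set of items that represents a large stream. A standard formulation maximizes a monotone submodular function under a cardinality or knapsack constraint.

This problem is now well understood when elements never expire. The OneStream algorithm of [1] handles arbitrary costs in linear time with ratio $1/8-\epsilon$. Hajiaghayi, Mittal and Monemizadeh [7] recently reached $1/2-\epsilon$ with $O_\epsilon(k)$ memory. The ratio $1/2$ is optimal even for a cardinality constraint [6].

OneStream saves memory by sliding a window over its candidate solutions. This is harmless because the algorithm chooses when to discard, and it waits until the old candidates are negligible. In many applications the window is imposed from outside, and the expiring elements may be the most valuable ones. For this *sliding-window model*, Epasto, Lattanzi, Vassilvitskii and Zadimoghaddam [5] obtained $1/3-\epsilon$ with small memory, and $1/2-\epsilon$ with memory growing as $\sqrt W$. To our knowledge neither guarantee has been improved, and no lower bound separates the optimal ratios of the two models. Two questions follow:

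- Can a small-memory algorithm beat $1/3$ on sliding windows?
- Can it reach $1/2$, or does expiration make the problem harder to approximate?

### 1.1 Our Contributions

We answer both questions. Table 1 summarizes the results.

- **CoverWindow** achieves the optimal ratio $1/2-\epsilon$ for coverage functions, using only value queries (Theorem 4.5). This class contains facility location, influence spread, and both objectives in the experiments of [1].
- **ProbeWindow** achieves $1-1/\sqrt3-\epsilon$ for every monotone submodular function (Theorem 5.4).
- For general functions, a randomized algorithm with ratio $0.4999$ must store $\Omega(\sqrt W/k^{3/2})$ elements (Theorem 6.4). Sliding windows are therefore strictly harder than ordinary streams, and the $\sqrt W$ dependence in [5] is optimal.

With arbitrary costs, the two algorithms achieve $1/3-\epsilon$ and $2-\sqrt3-\epsilon$, respectively. As in [1], their complexity does not depend on the budget or on the precision of the costs.

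**Table 1: Sliding-window results for fixed $\epsilon$.**

| Constraint | Objective | Reference | Ratio | Stored elements |
|---|---|---|---|---|
| Cardinality | Submodular | [5] | $1/3-\epsilon$ | $O(k\log^2(k\Phi))$ |
| | Submodular | [5] | $1/2-\epsilon$ | $\sqrt W\,\mathrm{poly}(k,\log\Phi)$ |
| | Coverage | **Theorem 4.5** | $1/2-\epsilon$ | $O(k\log(k\Phi))$ |
| | Submodular | **Theorem 5.4** | $0.4226$ | $O(k\log(k\Phi))$ |
| | Submodular | **Theorem 6.4** | $0.4999$ | $\Omega(\sqrt W/k^{3/2})$ necessary |
| Knapsack | Submodular | [13] | at most $1/4$ | small, depends on the costs |
| | Coverage | **Theorem 4.5** | $1/3-\epsilon$ | $O(k\log(k\Phi))$ |
| | Submodular | **Theorem 5.4** | $0.2679$ | $O(k\log(k\Phi))$ |

### 1.2 Challenges and Techniques

Existing algorithms start threshold-greedy runs at a few checkpoints, and the window usually begins between two of them. The earlier run has examined the whole window, but its solution may have expired. The later run has a valid solution, but it missed part of the window. The standard analysis pays for both solutions, which gives $1/3$. To do better, we must transfer the earlier run's information to a later solution.

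For coverage functions, the overlap of two sets is an inner product. Every long sequence of bounded vectors has a position where suitable averages of the preceding and the following vectors nearly agree. Any set, including the unknown optimum, then has almost the same average overlap with later solutions as with earlier ones. We can delete the checkpoint at that position at almost no loss.

General submodular functions lack this geometry. For them, we maintain *probes* with decreasing thresholds. A probe that keeps growing yields a better partial solution. A probe that stalls certifies that the passing elements have small gains.

The lower bound exploits the missing geometry. We hide elements that overlap strongly with earlier elements and only weakly with later ones. The earlier and later elements themselves look identical, so the algorithm cannot tell which part of the stream to retain.

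Proofs of the lemmas appear in Appendix A.

## 2 Related Work

### 2.1 Submodular Maximization Over Sliding Windows

Checkpoint methods descend from the smooth histograms of Braverman and Ostrovsky [3]. Chen, Nguyen and Zhang [4] used this approach to obtain $1/4-\epsilon$ under a cardinality constraint. Wang, Li and Tan [13] treated knapsack constraints. The closest work to ours is [5]. We also use checkpoints, but with different rules for deleting them.

### 2.2 Single-Pass Algorithms and Lower Bounds

Threshold greedy, including the threshold "missing value divided by remaining budget", comes from Badanidiyuru et al. [2]. Thresholds that vary during a pass appear in [12]. We count stored elements, as in the lower bounds of [8].

The second stage of our hard instance is a variant of the construction of Feldman, Norouzi-Fard, Svensson and Zenklusen [6]. The first stage and its coupling to the second are new. Lemma 4.3 is a form of Hilbert's classical inequality. Our use of it is inspired by the stability of Hilbert space [10] and by the analysis of the triangle projection [11].

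## 3 Problem Statement

Let $f$ be monotone and submodular with $f(\emptyset)=0$, and write $f(X\mid S)=f(S\cup X)-f(S)$. We scale the budget to $1$. Each element has a cost $c(e)\in(0,1]$, and $S$ is *feasible* if $c(S)\le1$. We are given an upper bound $k\ge2$ on the size of a feasible set. A *cardinality constraint* is the case $c\equiv1/k$. Let $\Phi$ be the ratio of the largest to the smallest positive singleton value. The algorithms need not know $\Phi$.

Distinct elements arrive in an arbitrary order. After each arrival, the algorithm reports a feasible set of stored elements from the last $W$ arrivals. It has ratio $\alpha$ if, at every time, the expected value of this set is at least $\alpha$ times the optimum $\mathrm{OPT}$ of the window.

The algorithm may query $f$ on any set of elements it currently holds, including the arriving element and any expired elements it has kept. A discarded element can be neither queried nor reported. Our lower bound allows unlimited computation, queries and auxiliary memory.

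**Definition 3.1 (Coverage Function).** The function $f$ is a coverage function if $f(S)=\nu(\bigcup_{e\in S}C_e)$ for some sets $C_e$ of finite measure in a measure space with measure $\nu$. This representation is not given to the algorithm.

Examples include facility location and influence spread in live-edge models [9]. The revenue function $\sum_u(\sum_{v\in S}w_{v,u})^{1/2}$ of [1] is another. Indeed,
$$\sqrt y=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-ty})\,t^{-3/2}\,dt,$$
and $1-\prod_{v\in S}e^{-tw_{v,u}}$ is the probability of a union of independent events.

**Definition 3.2 (Fill Factor).** A number $\beta\in[1/2,1]$ is a fill factor if the constraint is a cardinality constraint, or all costs are at most $1-\beta$, or $\beta=1/2$.

Our algorithms receive a fill factor as input. We take $\beta=1$ for a cardinality constraint and $\beta=1/2$ for arbitrary costs.

## 4 The Algorithm for Coverage Functions

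This section presents CoverWindow, together with a framework that Section 5 reuses.

### 4.1 Algorithm Design

**Trackers.** We first handle a single scale of values. A *$\Gamma$-tracker* receives elements $e_1,e_2,\dots$ with $f(e_t)<\beta$ and maintains a collection of feasible sets. Whenever a suffix of its input contains a feasible set of value at least $\Gamma$, some maintained set must lie in that suffix and have value at least $\beta$.

**Sieves.** A *sieve* is a growing set $G$ with a threshold $\theta$. It is offered *pieces*, each of which is a single element or a set of cost at most $1-\beta$. It adds a piece $X$ if $f(X\mid G)\ge\theta c(X)$.

A set is *finished* if its value is at least $\beta$, and a finished sieve adds nothing more. Suppose $G$ is unfinished and $X$ is a union of pieces offered at thresholds at most $\theta$. Then submodularity gives
$$f(X\mid G)\le\theta\,c(X\setminus G).\tag{1}$$

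Call $G$ *dense* if $f(G)\ge\min\{c(G),1\}$. An unfinished dense set satisfies $c(G)\le f(G)<\beta$. A sieve that starts empty with threshold $1$ is always dense.

**Checkpoints.** Algorithm 1 keeps an increasing list of arrival indices, called *checkpoints*. Checkpoint $i$ owns *working sets*, which guide deletions, and *witnesses*, which are sieves that supply answers. All these sets contain only elements of index at least $i$. The algorithm also keeps one finished set, the *record*, with a *stamp* that is initially $0$.

```
Algorithm 1: Tracker(L, Open, Merge)
1  for t = 1, 2, ... do
2      append checkpoint t, with one witness: an empty sieve of threshold 1
3      Open(t)                                // creates working sets
4      offer e_t to every sieve
5      if there are L checkpoints then
6          (a, b, F) ← Merge()                // a < b are non-adjacent checkpoints
7          delete the checkpoints strictly between a and b
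8          replace the witnesses of b by copies of the sieves in F

Record rule: as soon as a working set of checkpoint i is finished, make it
the record, set the stamp to i, and delete all checkpoints up to and including i.
```

Deleting a checkpoint discards all data indexed by it. Copies made in Line 8 continue to run independently of their originals. By the record rule, all surviving working sets are unfinished.

**CoverWindow.** Set $m=\lceil e^{18/\epsilon}\rceil$ and $L=4m$. Open$(t)$ gives checkpoint $t$ one working set, an empty sieve with threshold $1$.

Let $\chi_S\in L^2(\nu)$ be the indicator of $\bigcup_{e\in S}C_e$. Then
$$\langle\chi_S,\chi_T\rangle=f(S)+f(T)-f(S\cup T),\tag{2}$$
so value queries determine these inner products.

When Merge is called, let $t_1<\dots<t_{4m}$ be the checkpoints and $G_1,\dots,G_{4m}$ their working sieves. Merge chooses $i\in\{m+1,\dots,3m\}$ to minimize the norm of
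$$D_i=\sum_{j=1}^m\frac{\chi_{G_{i+j}}-\chi_{G_{i-j}}}{j}.$$
It returns $a=t_{i-1}$, $b=t_{i+1}$ and $F=\{G_{i+1},\dots,G_{i+m}\}$.

### 4.2 Theoretical Analysis

We first reduce the problem to building a tracker.

**Lemma 4.1.** *A $\Gamma$-tracker yields a sliding-window algorithm with ratio $\beta/((1+\epsilon)(\Gamma+\epsilon))$. The algorithm uses $O(\epsilon^{-1}\log(k\Phi/\epsilon))$ trackers and as many extra elements. Each arrival is sent to $O(\epsilon^{-1}\log(k/\epsilon))$ trackers.*

The *predecessor* of a checkpoint is the previous checkpoint, or the stamp if there is none. Consider a checkpoint $b$ with predecessor $a$. We call $b$ *$\Gamma$-safe* if the following holds for as long as it keeps its present witnesses: whenever the processed elements of index greater than $a$ contain a feasible set of value at least $\Gamma$, some witness of $b$ is finished.

**Lemma 4.2.** *Let $\Gamma\ge\beta+1$. Suppose that all sets formed by Algorithm 1 are dense, and that every merge leaves $b$ $\Gamma$-safe. Then all these sets are feasible, and Algorithm 1 is a $\Gamma$-tracker.*

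Each merge establishes safety afresh, so errors do not accumulate over merges. The next two lemmas bound the error of one merge. The weights on each side of $D_i$ sum to at least $\ln m$, yet the norm of $D_i$ stays bounded.

**Lemma 4.3.** *The index chosen by Merge satisfies $\|D_i\|^2\le162$.*

**Lemma 4.4.** *Every merge of CoverWindow leaves $b$ $(\beta+1+\epsilon)$-safe.*

**Theorem 4.5.** *For coverage functions, there is a deterministic sliding-window algorithm with ratio $\frac{\beta}{\beta+1}-\epsilon$. This equals $1/2-\epsilon$ for a cardinality constraint and $1/3-\epsilon$ for arbitrary costs. The algorithm stores $2^{O(1/\epsilon)}k\log(k\Phi)$ elements and numbers, and makes $2^{O(1/\epsilon)}\log k$ queries per arrival in the worst case.*

*Proof.* Every sieve starts empty with threshold $1$, or is a copy of such a sieve, so it is dense. Lemmas 4.1, 4.2 and 4.4 give the ratio after rescaling $\epsilon$. A tracker has $O(m^2)$ sieves, each with at most $k$ elements. Offering an element takes $O(m^2)$ queries. By (2), so does a merge. ∎

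The ratio $1/2$ is optimal for coverage functions, as explained after Theorem 6.4.

## 5 The Algorithm for General Submodular Functions

ProbeWindow uses Algorithm 1 with different Open and Merge routines.

### 5.1 Algorithm Design

Let $\epsilon=1/r$ for an integer $r\ge2$. We assume $\beta\le1-\epsilon$. Lowering $\beta$ to this value preserves Definition 3.2 and changes the ratio by $O(\epsilon)$. Set
$$\mu=\frac{1+\sqrt3}{2},\qquad\Sigma=\{0,\epsilon,\dots,1-\epsilon\},\qquad L=2(2r)^r+1.$$

The *rate* of an unfinished dense set $S$ is
$$\tau(S)=\frac{1-f(S)}{1-c(S)}\in(0,1].$$
A smaller rate indicates a better partial solution. The *continuation* of $S$ is the sieve that starts from $S$ with the fixed threshold $\tau(S)$.

For a set $E$ of cost less than $1$, we define $S\oplus E$ as follows. Scan $E\setminus S$ and cut it into pieces, starting a new piece whenever the next element would raise the current piece's cost above $\epsilon$. Each piece is a single element or costs at most $\epsilon$. There are $O(r)$ pieces, because two consecutive pieces together cost more than $\epsilon$. Offer these pieces to the continuation of $S$, and let $S\oplus E$ be the result.

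**Open$(t)$.** For each $\sigma\in\Sigma$, checkpoint $t$ receives a *probe* $E_t^\sigma$. This is an initially empty sieve whose current threshold is
$$\max\{\mu-\sigma\,c(E_t^\sigma),\ \sigma\}.$$
Then, for each checkpoint $i<t$ in decreasing order, we do the following.

1. Choose a set $S_{it}$ of least rate among these candidates, where $\sigma\in\Sigma$ and $j$ ranges over the checkpoints with $i<j<t$:
$$E_i^\sigma,\qquad S_{ij},\qquad S_{jt},\qquad S_{jt}\oplus E_i^\sigma.$$
2. Store $S_{it}$ and $\tau_{it}=\tau(S_{it})$, which never change afterwards. Also store the current costs of the probes of $i$.
3. Start the continuation $G_{it}$ of $S_{it}$. It will be offered $e_t,e_{t+1},\dots$.

The probes of $i$, the candidates and $G_{it}$ are working sets of $i$, so the record rule applies to them. The choice of candidates gives, for surviving checkpoints,
$$\tau_{ij}\le\tau_{ab}\quad\text{whenever } i\le a<b\le j.\tag{3}$$

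**Merge.** Find checkpoints $i\le a<b<d$, with $a$ and $b$ non-adjacent, and a value $\sigma\in\Sigma$ such that:

- **(M1)** $\sigma<\tau_{id}\le\tau_{bd}\le\sigma+2\epsilon$;
- **(M2)** the cost of $E_i^\sigma$ grew by at most $\epsilon$ between Open$(a)$ and Open$(d)$.

Return $a$, $b$ and $F=\{G_{bd}\}$.

### 5.2 Theoretical Analysis

We first show that a probe whose threshold has fallen to $\sigma$ has rate at most $\sigma$. This requirement determines the constant $\mu$.

**Lemma 5.1.** *All sets formed by ProbeWindow are dense. If an unfinished probe $E$ with parameter $\sigma$ has $\tau(E)>\sigma$, then $\mu-\sigma c(E)>\sigma$.*

Rates are bounded and monotone under inclusion of intervals. Hence some interval has nearly the same rate as each of its parts, and a probe must stall somewhere inside it.

**Lemma 5.2.** *Whenever there are $L$ checkpoints, Merge has a valid choice.*

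Let $E$ be the stalled probe and $s=c(E)$. The elements that passed during the stall have marginal density at most about $\mu-\sigma s$ with respect to $E$. By (M1), combining $E$ with $S_{bd}$ gave almost no improvement in rate, so $E$ adds at most about $\sigma s$ to $S_{bd}$. The two terms in $s$ cancel.

**Lemma 5.3.** *Every merge of ProbeWindow leaves $b$ $(\beta+\mu+6\epsilon)$-safe.*

**Theorem 5.4.** *For monotone submodular functions, there is a deterministic sliding-window algorithm with ratio $\frac{\beta}{\beta+\mu}-\epsilon$. This equals $1-1/\sqrt3-\epsilon$ for a cardinality constraint and $2-\sqrt3-\epsilon$ for arbitrary costs. The algorithm stores $(1/\epsilon)^{O(1/\epsilon)}k\log(k\Phi)$ elements and numbers, and makes $(1/\epsilon)^{O(1/\epsilon)}\log k$ queries per arrival in the worst case.*

*Proof.* Lemmas 4.1, 4.2 and 5.1–5.3 give the ratio after rescaling $\epsilon$. A tracker stores $O(L^2)$ feasible sets and $O(L^2r)$ further numbers. Open evaluates $O(L^2r)$ candidates with $O(r)$ queries each. Offering an element takes $O(L^2)$ queries, and Merge takes none. ∎

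## 6 The Memory Lower Bound

We now show that Theorem 4.5 cannot extend to all monotone submodular functions.

### 6.1 Instance Design

We use a cardinality constraint with $k=23q$ and $W\ge k$. Set
$$p=22q,\qquad\eta=\frac1{2p},\qquad\xi=q\eta=\frac1{44},\qquad N=\lfloor\sqrt{W/k}\rfloor.$$
Thus $\eta k=\frac12+\xi$. Throughout, $o(1)$ refers to $q\to\infty$, uniformly in all other quantities.

**The stream.** A *block* consists of $N$ consecutive elements. Elements are labeled only by their arrival times.

1. The first stage has $N$ *batches*, each consisting of $q$ blocks. Choose a batch $t$ uniformly at random. In each of its blocks, one uniformly random element is *hidden*. All other elements of batches $1,\dots,t$ are *early*. The elements of the remaining batches are *late*.
2. The second stage has $p$ blocks. Block $j$ contains one hidden element $o_j$ at a uniformly random position. Its other elements are *decoys*.
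3. Elements of value zero then arrive until the window begins exactly at the start of batch $t$.

All random choices are independent. The two stages contain $qN^2+pN\le W$ elements, so the final window contains all $k$ hidden elements.

**The second-stage function.** For $1\le j\le p$, put
$$\pi_j=1-\exp\Big(-\frac1{2(p-j+1)}\Big).$$
Let $A_j=\prod_{l<j}(1-\pi_l)$, and define the weights $w_j=\pi_jA_j$ for $j\le p$ and $w_{p+1}=A_{p+1}$. Then $\sum_{i\ge j}w_i=A_j$ and $A_1=1$. If $X$ contains $n_j$ decoys from block $j$, define
$$Z(X)=\sum_{i=1}^{p+1}w_i\,\mathbf 1[o_i\notin X]\prod_{j\le\min\{i,p\}}(1-\pi_j)^{n_j},$$
where the indicator equals $1$ for $i=p+1$.

**The objective.** Let $x$, $y$ and $h$ be $\eta$ times the numbers of early, late and first-stage hidden elements of $X$, respectively. Note that $h\le\xi$. Define
$$Q(u)=\tfrac17e^{-4u}+\tfrac67e^{-u/2},\qquad\psi(x,y)=\frac{Q(x)-Q(x+\eta)}{\eta}\,e^{-y/2},$$
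and let $f$ be given by
$$1-f(X)=(\xi-h)\,\psi(x,y)+\big(Q(x+y)-\xi\psi(x,y)\big)\,Z(X).\tag{4}$$

Early and late elements enter $Q(x+y)$ symmetrically. They enter $\psi$, which governs the gain of a hidden element, at different rates.

### 6.2 Theoretical Analysis

We check that the instance is valid, that a small memory loses the important elements, and that the remaining elements are insufficient.

**Lemma 6.1.** *The function $f$ is monotone and submodular, with $f(\emptyset)=0$ and $f\le1$. The set of all hidden elements has value $1-o(1)$.*

**Lemma 6.2.** *Suppose an algorithm keeps at most $M$ elements between arrivals. With probability at least $1-(k+1)M/N$, it ends the second stage holding no hidden element and no element of batch $t$.*

**Lemma 6.3.** *Every set $Y$ of decoys satisfies $Z(Y)\ge(\frac12-o(1))e^{1/2-\eta|Y|}$. Every set of at most $k$ late elements and decoys has value at most $0.49986+o(1)$.*

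**Theorem 6.4.** *Let $k$ be a sufficiently large multiple of $23$, and let $W\ge k$. Every randomized sliding-window algorithm with ratio $0.4999$ for monotone submodular functions under the cardinality constraint $k$ must store more than*
$$10^{-5}\,\frac{\lfloor\sqrt{W/k}\rfloor}{k+1}$$
*elements in the worst case.*

*Proof.* Otherwise the event of Lemma 6.2 has probability at least $1-10^{-5}$. At the final time, the batches before $t$ have expired. On that event, the output therefore contains only late elements, decoys and elements of value zero. By Lemmas 6.1 and 6.3, its expected value is at most $0.49987+o(1)$, whereas $\mathrm{OPT}\ge1-o(1)$ on every instance. For large $k$, some fixed instance violates the claimed ratio. ∎

In these instances $\Phi$ is bounded in terms of $k$. Together with [5], this shows that for fixed large $k$ and $\Phi$, every fixed ratio in $[0.4999,1/2)$ takes $\Theta(\sqrt W)$ stored elements.

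The second stage alone recovers the $1/2$ barrier of [6]. Take $k=p$, $N=\lfloor W/k\rfloor$ and $f=1-Z$. This is a coverage function: $o_i$ covers an item of weight $w_i$, and each decoy of block $j$ independently covers all items $i\ge j$ with probability $\pi_j$. The same argument bounds the ratio by $1/2+o(1)+O(kM/N)$. Hence Theorem 4.5 is optimal under a cardinality constraint.

## 7 Conclusion

Under a cardinality constraint, expiration leaves the optimal small-memory ratio for coverage functions at $1/2$. For general monotone submodular functions it strictly lowers the ratio, to a value between $1-1/\sqrt3$ and $0.4999$. We have not determined this value, nor the optimal ratios for arbitrary costs. Our bounds are exponential in $1/\epsilon$, so the algorithms are not yet practical. Whether a polynomial dependence is possible remains open.

## References

[1] Anonymous. Linear-time algorithms for representative subset selection from data streams. WWW '25 manuscript, 2025.

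[2] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause. Streaming submodular maximization: Massive data summarization on the fly. KDD, 2014.

[3] V. Braverman and R. Ostrovsky. Smooth histograms for sliding windows. FOCS, 2007.

[4] J. Chen, H. L. Nguyen, and Q. Zhang. Submodular maximization over sliding windows. arXiv preprint, 2016.

[5] A. Epasto, S. Lattanzi, S. Vassilvitskii, and M. Zadimoghaddam. Submodular optimization over sliding windows. WWW, 2017.

[6] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *J. ACM*, 2023.

[7] M. Hajiaghayi, D. Mittal, and M. Monemizadeh. Optimal streaming submodular maximization over matroids and knapsacks. arXiv:2612.11684, 2026.

[8] C.-C. Huang, N. Kakimura, S. Mauras, and Y. Yoshida. Approximability of monotone submodular function maximization under cardinality and matroid constraints in the streaming model. *SIAM J. Discrete Math.*, 2022.

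[9] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.

[10] J.-L. Krivine and B. Maurey. Espaces de Banach stables. *Israel J. Math.*, 1981.

[11] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.*, 1970.

[12] A. Norouzi-Fard, J. Tarnawski, S. Mitrović, A. Zandieh, A. Mousavifar, and O. Svensson. Beyond 1/2-approximation for submodular maximization on massive data streams. ICML, 2018.

[13] Y. Wang, Y. Li, and K.-L. Tan. Efficient representative subset selection over sliding windows. *IEEE TKDE*, 2019.

## A Omitted Proofs

### A.1 Proof of Lemma 4.1

For each $v=(1+\epsilon)^z$ with $z\in\mathbb Z$, run a tracker for $f/v$ on the elements satisfying $\epsilon v/k\le f(e)<\beta v$. Create it when its first element arrives. For each $v$, also keep the latest element whose value lies in $[\beta v,(1+\epsilon)\beta v)$. The stated counts follow. Report the best maintained set or singleton that lies in the window, using cached values.

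Let $O$ be optimal for the window, with $f(O)>0$. Take the largest $v$ such that $(\Gamma+\epsilon)v\le f(O)$.

If the window contains an element of value at least $\beta v$, then the latest element of its value class also lies in the window and has value at least $\beta v$. Otherwise, the elements of $O$ not sent to tracker $v$ have total singleton value at most $\epsilon v$. The rest of $O$ has value at least $\Gamma v$, so this tracker holds a set in the window of value at least $\beta v$.

In both cases the claim follows from $v>f(O)/((1+\epsilon)(\Gamma+\epsilon))$. ∎

### A.2 Proof of Lemma 4.2

*Feasibility.* Every nonempty set is formed by adding a piece $X$ to an unfinished dense set $G$, and $c(G)<\beta$. If $c(X)\le1-\beta$, the union is feasible. Otherwise $X$ is a single element, and Definition 3.2 leaves two cases.

- Under a cardinality constraint, $|G|<k$, so the union is feasible.
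- If $\beta=1/2$, then $f(G\cup X)<2\beta=1$, and density gives $c(G\cup X)<1$.

*Safety.* A merge never deletes the newest checkpoint. If the record rule deletes it, its index becomes the stamp. So a new checkpoint $t$ has predecessor $t-1$. While its initial witness $G$ is unfinished, (1) gives $f(O)\le f(G)+c(O)<\beta+1$ for every feasible set $O$ of processed elements with indices at least $t$. Hence the new checkpoint is safe.

The record rule changes the predecessor of no surviving checkpoint. A merge changes only the predecessor and witnesses of $b$. Thus all checkpoints are always safe.

*Tracking.* Consider a suffix that starts at index $s$ and contains a feasible set of value at least $\Gamma$. If $s$ is at most the stamp, the record lies in the suffix. Otherwise $a<s\le b$ for some checkpoint $b$ with predecessor $a$. A witness of $b$ is then finished, and it lies in the suffix. ∎

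### A.3 Proof of Lemma 4.3

We first show that $|\sum_{j=1}^m\sin(j\theta)/j|\le1+\pi$ for all $\theta$. By symmetry and periodicity, assume $0<\theta\le\pi$. The terms with $j\le1/\theta$ contribute at most $1$. Any sum of consecutive terms $\sin(j\theta)$ has absolute value at most $1/\sin(\theta/2)\le\pi/\theta$. By summation by parts, the terms with $j>1/\theta$ contribute at most $\pi$.

Put $g_i=\chi_{G_i}$ for $1\le i\le4m$ and $g_i=0$ otherwise. Define $D_i=\sum_{j=1}^m(g_{i+j}-g_{i-j})/j$ for all $i\in\mathbb Z$. This is a convolution whose Fourier multiplier has modulus $2|\sum_{j=1}^m\sin(j\theta)/j|<9$. Since $\|g_i\|^2=f(G_i)<1$ for $1\le i\le 4m$, Parseval's identity gives
$$\sum_i\|D_i\|^2\le81\sum_i\|g_i\|^2\le324m.$$
One of the $2m$ eligible indices therefore has $\|D_i\|^2\le162$. ∎

### A.4 Proof of Lemma 4.4

At the time of the merge or later, let $O$ be a feasible set of processed elements with indices greater than $a$. Let $O_1$ be the part processed before the merge, and let $O_2=O\setminus O_1$. Below, $G_l$ denotes the state of that sieve at the merge.

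The sieves $G_{i-m},\dots,G_{i-1}$ are unfinished and were offered all of $O_1$. By (1), $f(O_1\mid G_{i-j})\le c(O_1)$ for $1\le j\le m$. In particular, $\|\chi_{O_1}\|^2=f(O_1)\le2$.

By (2), $f(O_1\mid G)=f(O_1)-\langle\chi_{O_1},\chi_G\rangle$ for every $G$. Cauchy–Schwarz and Lemma 4.3 give
$$\sum_{j=1}^m\frac{f(O_1\mid G_{i+j})-f(O_1\mid G_{i-j})}{j}=-\langle\chi_{O_1},D_i\rangle\le\sqrt{2\cdot162}=18.$$
Since $\sum_{j\le m}1/j\ge18/\epsilon$, some $j$ satisfies $f(O_1\mid G_{i+j})\le c(O_1)+\epsilon$.

Let $G\supseteq G_{i+j}$ be the current state of the corresponding witness. It has been offered all of $O_2$. If it is unfinished, then
$$f(O)\le f(G)+f(O_1\mid G)+f(O_2\mid G)<\beta+c(O_1)+\epsilon+c(O_2)\le\beta+1+\epsilon.\qquad∎$$

### A.5 Proof of Lemma 5.1

The continuation $G$ of a set $S$ with rate $\tau\in(0,1]$ satisfies
$$f(G)\ge f(S)+\tau\big(c(G)-c(S)\big)=1-\tau+\tau c(G)\ge\min\{c(G),1\}.$$
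It remains to consider a probe $E$. Put $s=c(E)$. Its threshold is nonincreasing in its cost, so
$$f(E)\ge\int_0^s\max\{\mu-\sigma u,\sigma\}\,du.$$

Suppose first that $\mu-\sigma s\le\sigma$. Then $\sigma>0$, and the integral equals $\sigma s+(\mu-\sigma)^2/(2\sigma)$. Since $\mu+1=\sqrt3\mu$,
$$(\mu-\sigma)^2-2\sigma(1-\sigma)=(\sqrt3\sigma-\mu)^2\ge0.$$
Hence $f(E)\ge1-\sigma+\sigma s$. So $E$ is dense, and $\tau(E)\le\sigma$ if $E$ is unfinished. This proves the second assertion.

Suppose instead that $\mu-\sigma s>\sigma$, and put $s'=\min\{s,1\}$. Then $\sigma s'\le\min\{\sigma,\mu-\sigma\}\le\mu/2$. Therefore $f(E)\ge s'(\mu-\sigma s'/2)\ge\frac34\mu s'\ge s'$, and $E$ is again dense. ∎

### A.6 Proof of Lemma 5.2

The $L$ checkpoints enclose $2(2r)^r$ gaps. Define the rate of a range $[i,j]$ of checkpoints to be $\tau_{ij}$. Starting from the whole list, split the current range into $2r$ parts with equally many gaps. If the rate of some part exceeds that of the range by more than $\epsilon$, move to that part and repeat.

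Rates lie in $(0,1]$, so there are at most $r-1$ moves. We end with a range $[i,j]$ each of whose parts has at least two gaps and rate at most $\tau_{ij}+\epsilon$. Choose $\sigma\in\Sigma$ with $\sigma<\tau_{ij}\le\sigma+\epsilon$.

Group the parts into $r$ consecutive pairs. The probe $E_i^\sigma$ is unfinished and dense, so its cost is less than $1$. Over some pair $[a,b],[b,d]$, its cost therefore grew by at most $\epsilon$. This is (M2). By (3),
$$\sigma<\tau_{ij}\le\tau_{id}\le\tau_{bd}\le\tau_{ij}+\epsilon\le\sigma+2\epsilon,$$
which gives (M1). ∎

### A.7 Proof of Lemma 5.3

Let $E$ be the state of $E_i^\sigma$ during Open$(d)$. Put $s=c(E)<1$, $S=S_{bd}$, $\tau=\tau_{bd}$ and $S^+=S\oplus E$. Both $E$ and $S^+$ were candidates for $S_{id}$. They are unfinished because checkpoint $i$ survived. By (M1), both have rate greater than $\sigma$, and $\sigma\ge\tau-2\epsilon$.

We first bound $f(E\mid S)$. We have
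$$1-f(S)=\tau(1-c(S)),\qquad1-f(S^+)\ge(\tau-2\epsilon)(1-c(S^+)).$$
Subtracting gives $f(S^+)-f(S)\le\tau c(S^+\setminus S)+2\epsilon$. By (1), $f(E\mid S^+)\le\tau c(E\setminus S^+)$. Since $S^+\setminus S\subseteq E$, these bounds add up to
$$f(E\mid S)\le\tau s+2\epsilon.\tag{5}$$

Put $\lambda=\mu-\sigma s+2\epsilon$. Lemma 5.1 gives $\mu-\sigma s>\sigma$, so $\lambda\ge\tau$. By (M2), the probe's threshold was at most $\lambda$ while it was offered $e_a,\dots,e_{d-1}$.

Now let $O$ be a feasible set of processed elements with indices greater than $a$. Let $O_1$ consist of those with indices below $d$, and let $O_2=O\setminus O_1$. Let $G\supseteq S$ be the current state of the witness, and suppose it is unfinished. By (1),
$$f(O_1\mid E)\le\lambda c(O_1),\qquad f(O_2\mid G)\le\tau c(O_2)\le\lambda c(O_2).$$
Combining these bounds with (5) and submodularity gives
$$
\begin{aligned}
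f(O)&\le f(G)+f(E\mid S)+f(O_1\mid E)+f(O_2\mid G)\\
&<\beta+\tau s+2\epsilon+\lambda\\
&=\beta+\mu+(\tau-\sigma)s+4\epsilon\ \le\ \beta+\mu+6\epsilon.\qquad∎
\end{aligned}
$$

### A.8 Proof of Lemma 6.1

Call a set function *residual* if it is nonnegative, nonincreasing and supermodular. Sums of residual functions are residual. So are products. To see this, write $\Delta F(X)=F(X)-F(X\cup\{e\})$. Then
$$\Delta(FG)(X)=\Delta F(X)\,G(X)+F(X\cup\{e\})\,\Delta G(X),$$
and every factor on the right is nonnegative and nonincreasing in $X$.

It follows that $Z$ is residual. So is $\xi-h$, and so is
$$\psi(x,y)=(\alpha_1e^{-4x}+\alpha_2e^{-x/2})\,e^{-y/2},$$
where $\alpha_1=\frac{1-e^{-4\eta}}{7\eta}\le\frac47$ and $\alpha_2=\frac{6(1-e^{-\eta/2})}{7\eta}\le\frac37$.

It remains to treat $R(x,y)=Q(x+y)-\xi\psi(x,y)$. For $x,y\ge0$ and integers $i,j\ge0$ with $i+j\le2$,
$$(-1)^{i+j}\partial_x^i\partial_y^j\,Q(x+y)\ge\tfrac67\,2^{-i-j}e^{-(x+y)/2},$$
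$$(-1)^{i+j}\partial_x^i\partial_y^j\,\psi(x,y)\le\tfrac{4\cdot8^i+3}7\,2^{-i-j}e^{-(x+y)/2}.$$
Now $\xi(4\cdot8^i+3)\le259/44<6$. Hence $R$ is nonnegative, its first partial derivatives are nonpositive, and all its second partial derivatives are nonnegative. So $R$ defines a residual set function.

By (4), $1-f$ is residual. Thus $f$ is monotone, submodular and at most $1$. Also $f(\emptyset)=1-Q(0)=0$. On the set of all hidden elements,
$$1-f=R(0,0)\,w_{p+1}\le\exp\Big(-\tfrac12\sum_{l=1}^p\tfrac1l\Big)\le p^{-1/2}.\qquad∎$$

### A.9 Proof of Lemma 6.2

Fix the algorithm's random bits.

*First stage.* On first-stage sets, $Z=1$, and (4) becomes $1-f=Q(x+y)-h\psi(x,y)$. This equals $Q(\eta|X|)$ in two cases:

- $X$ contains no hidden element;
- $X$ contains exactly one hidden element and no late element.

Consider a reference execution in which each query $X$ is answered by $1-Q(\eta|X|)$. It does not depend on $t$ or on the hidden positions. The real execution agrees with it as long as no hidden element is retained at the end of its own block, because until then every query falls under one of the two cases.

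In the reference execution, each hidden element is retained at the end of its block with probability at most $M/N$. The elements held at the end of the stage meet at most $M$ batches, so they meet batch $t$ with probability at most $M/N$. The failure probability in this stage is thus at most $(q+1)M/N$.

*Second stage.* Condition on all first-stage choices. Let $Y$ consist of decoys from blocks $1,\dots,j$, and put $z=\prod_{l\le j}(1-\pi_l)^{n_l}$. Adding $o_j$ lowers $Z(Y)$ by $w_jz$. Adding a decoy of block $j$ lowers it by $\pi_jA_jz=w_jz$ as well. Moreover, $f$ depends on second-stage elements only through $Z$.

Consequently, until some $o_j$ is retained at the end of block $j$, the execution agrees with a reference execution in which all second-stage elements are decoys. That execution does not depend on the positions of the $o_j$. The failure probability in this stage is at most $pM/N$.

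The two bounds sum to $(k+1)M/N$. ∎

### A.10 Proof of Lemma 6.3

For a set $Y$ of decoys, put $z_i=\prod_{j\le i}(1-\pi_j)^{n_j}$. The definition of $\pi_j$ and the inequality $1-e^{-u}\ge u/(1+u)$ give
$$\prod_{i=1}^pz_i=e^{-|Y|/2},\qquad\prod_{i=1}^pA_i\ge e^{-p/2},\qquad\prod_{i=1}^p\pi_i\ge\frac1{2^p(p+1)!}.$$
By the AM–GM inequality and Stirling's formula,
$$Z(Y)\ge\sum_{i=1}^p\pi_iA_iz_i\ge\frac{p\,e^{-1/2-\eta|Y|}}{2\,((p+1)!)^{1/p}}=\big(\tfrac12-o(1)\big)e^{1/2-\eta|Y|}.$$

Now let $X$ consist of late elements and a set $Y$ of decoys, with $|X|\le k$. Then $x=h=0$ and $y+\eta|Y|\le\frac12+\xi$. Hence $Z(X)\ge(\frac12-o(1))e^{y-\xi}$. Since $Q'(0)=-1$, we also have $\psi(0,y)=(1-o(1))e^{-y/2}$. The coefficient of $Z$ in (4) is nonnegative, so $2(1-f(X))\ge\Lambda(y)-o(1)$, where
$$\Lambda(y)=e^{-\xi}\Big(\tfrac17e^{-3y}+\big(\tfrac67-\xi\big)e^{y/2}\Big)+2\xi e^{-y/2}.$$

The function $\Lambda$ is convex. With $\xi=1/44$,
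$$\Lambda(0)=(1-\xi)e^{-\xi}+2\xi>1.00076,\qquad\Lambda'(0)=-\xi\big(1+\tfrac12e^{-\xi}\big)>-0.034.$$
On $[0,0.05]$,
$$\Lambda''(y)\ge e^{-\xi}\Big(\tfrac97e^{-0.15}+\tfrac14\big(\tfrac67-\xi\big)\Big)>1.25.$$
Thus $\Lambda'(0.05)>0$, and the minimum of $\Lambda$ over $y\ge0$ lies in $[0,0.05]$. On that interval,
$$\Lambda(y)\ge1.00076-0.034y+0.625y^2\ge1.00076-\frac{0.034^2}{2.5}>1.00029.$$
Therefore $f(X)\le1-1.00029/2+o(1)\le0.49986+o(1)$. ∎
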